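\documentclass[a4paper,reqno,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newtheorem*{Example}{Example}

\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FFblc}{\FF_{\rm blc}}
\newcommand{\Fb}{\bar{F}}
\def\eps{\varepsilon}

\begin{document}

\title{The Largest Shape Constraints\\ Permitting Inference for the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fully nonparametric model there are no informative confidence intervals for the mean. Log-concavity removes this obstacle, and so does the weaker assumption of bi-log-concavity. We determine how far such assumptions can be relaxed within models that are closed under affine maps, convolution and truncation. On the real line there is a dichotomy: Either every honest confidence set for the mean is trivial, or the model has uniformly exponential tails and admits confidence bounds of width $O_p(n^{-1/2})$ for all moments and for the moment generating function near zero. If the model is also closed under sample maxima, the second case occurs if, and only if, its members are images of bi-log-concave distributions under maps of uniformly bounded distortion. Otherwise the model is dense in the set of all distributions. That the bound on the distortion is compatible with convolution is a new closure theorem for hazard functions. In dimension two or more no relaxation is possible: The mean can be inferred only if all members of the model are log-concave.
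\end{abstract}

\paragraph{AMS subject classifications.}
62G15, 60E05, 60E15, 62N05.

\paragraph{Key words.}
Bahadur--Savage theorem, bi-log-concavity, convolution, hazard, honest confidence region, log-concavity, mean residual life.

\section{Introduction}

Bahadur and Savage (1956) showed that nothing can be learned about a mean with guaranteed confidence if the model is convex and contains a distribution with any given mean. The reason is that a small amount of mass, placed far away, changes the mean without being noticed in the sample. Donoho (1988) and Romano (2004) developed this argument in general settings. The usual remedies are quantitative, such as known bounds on the support or on standardised moments; see Romano (2004), and Hammouda et al.\ (2026) for recent work on intervals of sub-Gaussian length.

Shape constraints offer a qualitative remedy. Schuhmacher et al.\ (2011) obtained confidence bounds for the moments of a log-concave distribution on $\R^d$. For $d = 1$, D\"umbgen et al.\ (2017) noticed that less is needed. They call a distribution function $F$ \textsl{bi-log-concave} if $\log F$ and $\log(1-F)$ are concave. This model, denoted by $\FFblc$, contains multimodal densities and still yields honest bounds for all moments and the moment generating function. Laha et al.\ (2021) extended the approach to polynomial tails, and Saumard (2019) asked for a good multivariate version.

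All these results give sufficient conditions. Here we ask which conditions are necessary. To make sense of the question one has to say what a shape constraint is. We take three properties which are regularly quoted in favour of log-concavity (Bagnoli and Bergstrom, 2005; Samworth, 2018): The assumption should survive a change of coordinates, the addition of independent variables, and the restriction to those units which exceed a threshold.

\begin{Definition}[Shape class]
A family $\FF$ of probability distributions on $\R^d$ is a \textsl{shape class} if it contains an absolutely continuous distribution and is closed under
\begin{itemize}
\item[(S1)] invertible affine maps,
\item[(S2)] convolution,
\item[(S3)] conditioning on open half-spaces of positive probability.
\end{itemize}
\end{Definition}

\noindent
Nothing is assumed about moments, tails or smoothness, and $\FF$ need not be convex. Our main findings are as follows.
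\begin{itemize}
\item For $d = 1$, a shape class either exhibits the Bahadur--Savage phenomenon in full, or it has uniformly exponential tails and permits inference for all moments (Theorems~\ref{thm:dichotomy} and \ref{thm:inference}).
\item If it is also closed under sample maxima, inference for the mean is possible if, and only if, its members are bi-log-concave up to a bounded distortion of the real line. One further closure property singles out $\FFblc$ itself (Theorem~\ref{thm:classification}).
\item For $d \ge 2$, the log-concave distributions form the largest shape class in which the mean can be inferred (Theorem~\ref{thm:multivariate}).
\end{itemize}
Thus bi-log-concavity is essentially the weakest constraint of its kind, and the possibility of going beyond log-concavity is peculiar to dimension one.

Section~\ref{sec:distorted} introduces the distorted versions of $\FFblc$ and shows that they are shape classes. This extends the theorem of Barlow et al.\ (1963) on convolutions of distributions with increasing hazard. Section~\ref{sec:classification} contains the classification, and Section~\ref{sec:confidence} its consequences for confidence regions. The proofs are collected in Section~\ref{sec:proofs}.

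\section{Distorted bi-log-concave distribution functions}
\label{sec:distorted}

We identify distributions on $\R$ with their distribution functions, and we write $X \in \FF$ if the distribution of $X$ belongs to $\FF$. Let $\Fb := 1 - F$ and $J(F) := \{0 < F < 1\}$. We call $F$ non-degenerate if $J(F) \ne \emptyset$. If $X \sim F$ and $\Fb(x) > 0$, the \textsl{residual life} $X_x$ is a random variable with the conditional distribution of $X - x$, given $X > x$. Its mean is
\[
	m_F(x) \ := \ \frac{1}{\Fb(x)} \int_x^\infty \Fb(z) \, dz .
\]
A central role is played by the following condition, where $C \ge 1$:
\begin{equation}
\label{eq:MRL}
	F \ \text{has a finite mean, and} \quad
	m_F(y) \ \le \ C \, m_F(x)
	\quad\text{whenever} \ x < y, \ \Fb(y) > 0 .
\end{equation}

\begin{Definition}[$C$-bi-log-concavity]
For $C \ge 1$ let $\FFblc^C$ be the set of all distributions of $g(X)$, where $X \in \FFblc$ and $g : \R \to \R$ satisfies
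\[
	y - x \ \le \ g(y) - g(x) \ \le \ C (y - x) \quad\text{for} \ x < y .
\]
\end{Definition}

\noindent
In particular, $\FFblc^1 = \FFblc$. The class can be described without reference to $g$.

\begin{Theorem}
\label{thm:characterise}
Let $X \sim F$ be non-degenerate and $C \ge 1$. The following statements are equivalent:

\noindent
(i) \ $F \in \FFblc^C$.

\noindent
(ii) \ $F$ has a density $f$ with $0 < f < \infty$ on $J(F)$ such that
\[
	\frac{f}{\Fb}(x) \ \le \ C \, \frac{f}{\Fb}(y)
	\quad\text{and}\quad
	\frac{f}{F}(y) \ \le \ C \, \frac{f}{F}(x)
	\quad\text{for} \ x, y \in J(F), \ x < y .
\]

\noindent
(iii) \ The distribution functions $G$ of $X$ and of $-X$ satisfy
\begin{equation}
\label{eq:residual}
	\bar{G}(x) \, \bar{G}(y + Ct) \ \le \ \bar{G}(x + t) \, \bar{G}(y)
	\quad\text{for} \ x \le y, \ t \ge 0 .
\end{equation}

\noindent
(iv) \ For both these $G$ and all $n \in \{1,2,4,8,\ldots\}$, the distribution function $1 - \bar{G}^n$ satisfies \eqref{eq:MRL}.
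\end{Theorem}

\begin{Example}[Multimodal densities]
Any density on a bounded interval with $\sup f \le C \inf f$ defines a member of $\FFblc^C$, being a distorted uniform density. D\"umbgen et al.\ (2017) observed that $1 + a \sin(2\pi k x)$, $0 < x < 1$, yields a bi-log-concave distribution if $a > 0$ is small enough. With $C = (1+a)/(1-a)$ we may admit any $a \in (0,1)$ and any number $k$ of modes.
\end{Example}

\begin{Example}[Gaussian mixtures]
The hazard function $f/\Fb$ of a finite Gaussian mixture is continuous and positive, increasing near $-\infty$, and asymptotically proportional to $x$ as $x \to \infty$. The reverse hazard $f/F$ behaves symmetrically. Hence every such mixture belongs to $\FFblc^C$ for some $C$.
\end{Example}

One might expect distortions to accumulate when independent variables are added. They do not.

\begin{Theorem}
\label{thm:closure}
For every $C \ge 1$, the family $\FFblc^C$ is a weakly closed shape class, and $F \in \FFblc^C$ implies $F^2 \in \FFblc^C$. In particular, every linear combination of independent members of $\FFblc^C$ belongs to $\FFblc^C$.
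\end{Theorem}

For $C = 1$ the statement on sums is the result of Barlow et al.\ (1963), applied to $X + Y$ and $-X - Y$; see also Saumard (2019). The classical proof uses total positivity of the kernel $\Fb(x - y)$, which is lost when $C > 1$. We use a matching argument instead.

\section{Classification of shape classes}
\label{sec:classification}

\begin{Definition}[Tame and wild classes]
A shape class $\FF$ on $\R^d$ is \textsl{wild} if for every absolutely continuous $P \in \FF$ and every $\theta \in \R^d$ there are $P_k \in \FF$ with mean $\theta$ which converge to $P$ in total variation. A shape class on $\R$ is \textsl{tame}, with constant $C$, if all its members satisfy \eqref{eq:MRL}.
\end{Definition}

Because of (S1), tameness restricts both tails. It says that the integrated tails $\int_x^\infty \Fb$ and $\int_{-\infty}^x F$ have logarithmic derivatives which are monotone up to the factor $C$. Wildness says that the data carry no information about the mean. Our first main result is that there is nothing in between.

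\begin{Theorem}
\label{thm:dichotomy}
Every shape class on $\R$ is either tame or wild, but not both. The weak closure of a tame shape class is a tame shape class.
\end{Theorem}

Members of a tame class have exponential tails (Theorem~\ref{thm:inference}). So a shape class is wild as soon as it contains a single Student, Pareto or log-normal distribution, no matter how many finite moments that distribution has.

\begin{Remark}
Neither (S2) nor (S3) can be omitted. The bi-$s^*$-concave distributions of Laha et al.\ (2021) with $-1 < s^* < 0$ satisfy (S1) and (S3). The distributions with kurtosis at most $K$, where $K > 3$, satisfy (S1) and (S2). Both models permit inference for the mean, and both contain distributions with polynomial tails.
\end{Remark}

To identify the tame classes we consider two more operations, both of which preserve log-concavity as well as bi-log-concavity:
\begin{itemize}
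\item[(S4)] If $X, X' \in \FF$ are independent and identically distributed, then $\max(X,X') \in \FF$.
\item[(S5)] If $X \in \FF$ and $N \sim \NN(0,1)$ are independent, the conditional distribution of $N$, given $N > X$, belongs to $\FF$.
\end{itemize}
The second one is truncation of a Gaussian variable at a random threshold drawn from the model. For $X \sim F$ it produces the density proportional to $e^{-x^2/2} F(x)$.

\begin{Theorem}
\label{thm:classification}
Let $\FF$ be a shape class on $\R$ satisfying (S4).

\noindent
\textbf{(i)} \ $\FF$ is tame with constant $C$ if, and only if, $\FF \subset \FFblc^C$.

\noindent
\textbf{(ii)} \ If $\FF$ is not contained in any $\FFblc^C$, it is weakly dense in the set of all distributions. Moreover, every absolutely continuous distribution is then a limit in total variation of members of $\FF$ with an arbitrarily prescribed mean.

\noindent
\textbf{(iii)} \ If $\FF$ satisfies (S5) too, it is tame if, and only if, $\FF \subset \FFblc$.
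\end{Theorem}

By Theorem~\ref{thm:closure}, the class $\FFblc^C$ is itself admissible in part~(i), and $\FFblc$ is admissible in part~(iii). So these are the largest classes with the respective properties. We also obtain a criterion for an arbitrary family of distributions: It can be embedded in a tame shape class satisfying (S4) if, and only if, it is contained in some $\FFblc^C$.

\begin{Example}[Unbounded densities]
Theorem~\ref{thm:characterise}~(ii) implies that non-degenerate members of $\FFblc^C$ have bounded densities. Hence, starting from the single distribution $\chi_1^2$ or from the arcsine distribution, the operations (S1--4) generate a dense set of distributions.
\end{Example}

We do not know whether (S4) can be dropped in parts~(i) and (ii). In higher dimensions no additional operation is needed. Log-concave distributions are understood in the sense of Borell (1975), so they may be supported by an affine subspace. They form a weakly closed shape class (Pr\'ekopa, 1973; Borell, 1975; Saumard and Wellner, 2014).

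\begin{Theorem}
\label{thm:multivariate}
Let $\FF$ be a shape class on $\R^d$, $d \ge 2$. Then $\FF$ is wild if, and only if, it contains a distribution which is not log-concave. In that case $\FF$ is weakly dense in the set of all distributions on $\R^d$, and every absolutely continuous distribution is a limit in total variation of members of $\FF$ with an arbitrarily prescribed mean.
\end{Theorem}

Thus any multivariate extension of bi-log-concavity that goes beyond log-concavity must give up one of (S1--3) or inference for the mean. For instance, Saumard (2019) considers the distributions all of whose one-dimensional projections are bi-log-concave. This family satisfies (S1) and (S2), and it is not dense, so it violates (S3).

\section{Confidence regions}
\label{sec:confidence}

Let $X_1, \ldots, X_n$ be independent with distribution $P$, and let $0 < \alpha < 1$. A confidence set $\mathcal{C}_n$ for the mean is \textsl{honest} for $\FF$ if it covers the mean with probability at least $1 - \alpha$ under each member of $\FF$ having a finite mean. Since convergence in total variation carries over to $n$-fold products, the argument of Bahadur and Savage (1956) gives at once the following result.

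\begin{Corollary}
\label{cor:BS}
Let $\FF$ be wild, and let $\mathcal{C}_n$ be honest for $\FF$. Then for every absolutely continuous $P \in \FF$,
\[
	\Pr(\theta \in \mathcal{C}_n) \ \ge \ 1 - \alpha
	\quad\text{for all} \ \theta \in \R^d .
\]
For the wild classes in Theorems~\ref{thm:classification} and \ref{thm:multivariate}, this is true for every absolutely continuous $P$, whether or not it belongs to $\FF$.
\end{Corollary}

In the tame case, by contrast, standard procedures succeed. Let $\bar{X}_n$, $S_n$ and $\widehat{F}_n$ be the sample mean, sample standard deviation and empirical distribution function. Put
\[
	\Delta_n(G) \ := \ \sup_{x \in \R}
		\frac{\sqrt{n} \, |\widehat{F}_n(x) - G(x)|}{(G(x) \bar{G}(x))^{1/4}} ,
	\qquad 0/0 := 0 .
\]
When the data come from a continuous $F$, the distribution of $\Delta_n(F)$ does not depend on $F$, and $\Delta_n(F) = O_p(1)$; see Shorack and Wellner (1986). Let $\kappa_{n,\alpha}$ be its $(1-\alpha)$-quantile. Following D\"umbgen et al.\ (2017), we define $L_n^o$ and $U_n^o$ as the pointwise infimum and supremum of all $G \in \FF$ with $\Delta_n(G) \le \kappa_{n,\alpha}$. If there is no such $G$, we put $L_n^o \equiv 1$ and $U_n^o \equiv 0$, and suprema over the empty set are $0$.

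\begin{Theorem}
\label{thm:inference}
Let $\FF$ be a tame shape class on $\R$ with constant $C$.

\noindent
\textbf{(i)} \ Every non-degenerate $F \in \FF$ is continuous. If $X \sim F$ has mean $\mu$ and standard deviation $\sigma$, then
\[
	\Pr(|X - \mu| > t\sigma) \ \le \ 4 \exp(-t/(2C))
	\quad\text{for} \ t \ge 0 .
\]

\noindent
\textbf{(ii)} \ For every $n \ge 2$ there is a smallest finite number $c_{n,\alpha}$ such that the interval $\bigl[ \bar{X}_n \pm c_{n,\alpha} S_n/\sqrt{n} \bigr]$ is honest for $\FF$. As $n \to \infty$, it converges to the standard Gaussian quantile $\Phi^{-1}(1 - \alpha/2)$.

\noindent
\textbf{(iii)} \ Let the data come from a non-degenerate $F \in \FF$. Then $\Pr(L_n^o \le F \le U_n^o) \ge 1 - \alpha$. There is a number $b_o > 0$, depending only on $F$ and $C$, such that
\[
	\sup_{G \,:\, L_n^o \le G \le U_n^o}
		\Bigl| \int \phi \, dG - \int \phi \, dF \Bigr|
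	\ = \ O_p(n^{-1/2})
\]
for every locally absolutely continuous $\phi$ with $|\phi'(x)| \le a e^{b|x|}$ for some $a > 0$ and $b < b_o$.
\end{Theorem}

Part~(iii) covers all moments and the moment generating function in a neighbourhood of $0$. For $\FF = \FFblc$, results of this type are due to D\"umbgen et al.\ (2017), and the limit in part~(ii) is an instance of the uniform asymptotics in Romano (2004). What is new is that these conclusions need no assumption beyond the possibility of inference itself. Suppose that a shape class on $\R$ admits, for a single $n$ and $\alpha$, an honest confidence set which excludes some value with probability larger than $\alpha$ under some absolutely continuous member. Then Corollary~\ref{cor:BS} and Theorem~\ref{thm:dichotomy} show that all of Theorem~\ref{thm:inference} applies.

\section{Proofs}
\label{sec:proofs}

We begin with four auxiliary results. Throughout, $\overline{\FF}$ denotes the weak closure of $\FF$, and the summands in a sum of random variables are independent. By (S1), property (S4) also applies to minima.

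\begin{Lemma}
\label{lem:closure}
Let $\FF$ be a shape class on $\R^d$. Then $\overline{\FF}$ is a shape class which contains all Gaussian distributions. It is closed under all affine maps $\R^d \to \R^d$ and under conditioning on finite intersections of open or closed half-spaces. If $d = 1$, it inherits (S4) from $\FF$, and it contains the density proportional to $e^{\lambda x}$ on $[a,b]$, for all $\lambda \in \R$ and $a < b$.
\end{Lemma}

\begin{proof}
Affine maps, convolution and $F \mapsto F^2$ are weakly continuous, and singular affine maps are limits of invertible ones. Conditioning on a half-space of positive $P$-probability is continuous at $P$ if the boundary is a $P$-null set. Every open or closed half-space is a monotone limit of open half-spaces with the latter property. Conditioning an absolutely continuous member on a large cube gives a bounded random vector with non-singular covariance, so the central limit theorem yields the Gaussian distributions. Finally, condition $\NN(\lambda\sigma^2, \sigma^2)$ on $[a,b]$ and let $\sigma \to \infty$.
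\end{proof}

\begin{Lemma}
\label{lem:wild}
Let $\FF$ be a shape class on $\R^d$.

\noindent
(i) \ Suppose that for each $v \ne 0$ there are $Z_k \in \FF$ with $\Ex Z_k = v$ and $Z_k \to_p 0$. Then $\FF$ is wild.

\noindent
(ii) \ If $\overline{\FF}$ contains a distribution supported by exactly two points, it contains all distributions.

\noindent
(iii) \ If $\overline{\FF}$ contains all distributions, then every absolutely continuous distribution is a limit in total variation of members of $\FF$ with an arbitrarily prescribed mean. In particular, $\FF$ is wild.
\end{Lemma}

\begin{proof}
(i) An absolutely continuous member of $\FF$ is approximated in total variation by conditioning it on large cubes. So consider a bounded, absolutely continuous $X \in \FF$ and $v := \theta - \Ex X$. We may assume $v \ne 0$. Then $X + Z_k \in \FF$ has mean $\theta$. It converges to $X$ in total variation, because translation is continuous in $L^1$.

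(ii) For some $p \in (0,1)$ and all $v \in \R^d$ we have $Bv \in \overline{\FF}$, where $B \sim \mathrm{Bin}(1,p)$. Conditioning $\mathrm{Bin}(n,p)$ on $\{n-1,n\}$ and subtracting $n - 1$ shows that $p$ may be taken arbitrarily small. Let $v_1, \ldots, v_N$ be points in $H := \{x : x_1 > 0\}$, not necessarily distinct. As $p \to 0$, the distribution of $\sum_j B_j v_j$, conditioned on $H$, converges to $N^{-1} \sum_j \delta_{v_j}$. The translates of such distributions are weakly dense.

(iii) Approximate $(1 - k^{-1}) \delta_0 + k^{-1} \delta_{kv}$ by members of $\FF$, and condition these on an open cube containing $0$ and $kv$. Then the means converge too. A diagonal argument and a small shift yield $Z_k$ as in (i), so $\FF$ is wild. Now let $X$ be any absolutely continuous random vector, let $X_k \in \FF$ converge to $X$ almost surely (Skorokhod representation), and let $Y \in \FF$ be absolutely continuous. By continuity of translation in $L^1$, we have $X_k + \delta Y \to X + \delta Y$ as $k \to \infty$ and $X + \delta Y \to X$ as $\delta \downarrow 0$, both in total variation. It remains to apply wildness to $X_k + \delta Y$.
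\end{proof}

\begin{Lemma}
\label{lem:twopoint}
Let $w$ be positive and continuous, but not log-concave, on a compact interval. Then there is a subinterval $[x_0,x_1]$ such that $(\delta_{x_0} + \delta_{x_1})/2$ is the weak limit of the densities proportional to $w(x)^n e^{\lambda_n x}$ on $[x_0,x_1]$, for suitable $\lambda_n \in \R$.
\end{Lemma}

\begin{proof}
Choose $[x_0,x_1]$ such that $\log w$ is strictly below its chord on $(x_0,x_1)$. Absorbing the chord in $\lambda_n$, we may assume that $w(x_0) = w(x_1) = 1$ and $w < 1$ in between. Choose $\lambda_n$ such that the resulting distribution $P_n$ has median $(x_0 + x_1)/2$. If $\lambda_n/n$ were bounded away from $0$ along a subsequence of constant sign, $P_n$ would concentrate at one endpoint along it, which is impossible. Thus $\lambda_n = o(n)$, and $P_n$ concentrates on the set $\{x_0,x_1\}$ of maximisers of $w$. The position of the median gives the weights.
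\end{proof}

\begin{Lemma}
\label{lem:tails}
Let $F$ satisfy \eqref{eq:MRL}, let $\Fb(x) > 0$ and $t \ge 0$. Then
\begin{equation}
\label{eq:tail1}
	\int_{x+t}^\infty \Fb(z) \, dz
	\ \le \ m_F(x) \exp \Bigl( - \frac{t}{C m_F(x)} \Bigr) .
\end{equation}
If $y > x$ and $\Fb(y) \le \Fb(x)/(2C)$, then
\begin{equation}
\label{eq:tail2}
	\Fb(y + t) \ \le \ 2 \exp \Bigl( - \frac{t}{2C(y - x)} \Bigr) .
\end{equation}
\end{Lemma}

\begin{proof}
The function $W(z) := \int_z^\infty \Fb$ satisfies $-W' = \Fb \ge W/(C m_F(x))$ almost everywhere on $(x,\infty)$, and $W(x) \le m_F(x)$. This gives \eqref{eq:tail1}. In the second situation,
\[
	W(x) \ \le \ (y - x) \Fb(x) + C m_F(x) \Fb(y)
	\ \le \ (y - x) \Fb(x) + W(x)/2 ,
\]
so $m_F(x) \le 2(y - x)$. Now use $(y - x) \Fb(y + t) \le W(x + t)$ and \eqref{eq:tail1}.
\end{proof}

Applying \eqref{eq:tail2} to $X$ and $-X$, we see that a tight subset of a tame class has uniformly exponential tails. In particular, \textsl{the mean is weakly continuous on a tame class}.

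\begin{proof}[\bf Proof of Theorem~\ref{thm:characterise}]
We use Theorem~1 of D\"umbgen et al.\ (2017): A non-degenerate $F_0$ is bi-log-concave if, and only if, it is continuous, and differentiable on $J(F_0)$ with $F_0'/\Fb_0$ non-decreasing and $F_0'/F_0$ non-increasing there. In that case $F_0'$ is bounded and positive on $J(F_0)$.

\noindent
\textbf{Proof of (i) $\Rightarrow$ (ii).} \
If $F = F_0 \circ g^{-1}$ with $F_0 \in \FFblc$, then the hazard and reverse hazard of $F$ at $g(x)$ are those of $F_0$ at $x$, divided by a version of $g'(x)$ with values in $[1,C]$.

\noindent
\textbf{Proof of (ii) $\Rightarrow$ (i).} \
As in Bobkov (1996), consider $I := f \circ F^{-1}$ on $(0,1)$. Define
\[
	I_0(v) \ := \ \sup_{0 < u < 1} I(u)
		\min \Bigl\{ \frac{v}{u}, \frac{1-v}{1-u} \Bigr\} .
\]
By (ii), $I \le I_0 \le C I$. Moreover, $I_0(v)/v$ is non-increasing and $I_0(v)/(1 - v)$ is non-decreasing, so $I_0$ is continuous. Hence $v \mapsto \int_{1/2}^v du/I_0(u)$ is the quantile function of some $F_0 \in \FFblc$. Since $F^{-1}(v) - F^{-1}(1/2) = \int_{1/2}^v du/I(u)$, the map $g := F^{-1} \circ F_0$ has difference quotients in $[1,C]$ on $J(F_0)$, and we extend it with slope $1$.

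\noindent
\textbf{Proof of (ii) $\Rightarrow$ (iii).} \
By symmetry it suffices to consider $G = F$. Extend $h := f/\Fb$ by $0$ to the left and by $\infty$ to the right of $J(F)$. Then $\Fb(x) = \exp(- \int_{-\infty}^x h)$, and
\[
	\int_x^{x+t} h \ = \ \int_0^t h(x + u) \, du
	\ \le \ C \int_0^t h(y + Cu) \, du \ = \ \int_y^{y + Ct} h .
\]
This yields \eqref{eq:residual}. Note that only the inequality for $h$ was used.

\noindent
\textbf{Proof of (iii) $\Rightarrow$ (iv).} \
Fixing $x, t$ with $\bar{G}(x+t) < \bar{G}(x)$ in \eqref{eq:residual} shows that both tails decay exponentially. Inequality \eqref{eq:residual} remains true with $\bar{G}^n$ in place of $\bar{G}$. Integrating it over $t > 0$ gives \eqref{eq:MRL}.

\noindent
\textbf{Proof of (iv) $\Rightarrow$ (ii).} \
Let $m_n$ be the mean residual life function of $1 - \Fb^n$. If $F$ had an atom $a$ with $\Fb(a) > 0$, then $m_n(a-) = m_n(a) (\Fb(a)/\Fb(a-))^n$ would contradict \eqref{eq:MRL} for large $n$. By symmetry there is no atom with $F(a-) > 0$. Thus $F$ is continuous.

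Let $H := -\log \Fb$, and let $x \in J(F)$ be a point at which $H'(x) \in [0,\infty]$ exists. We claim that
\[
	n \, m_n(x) \ = \ \int_0^\infty \exp \bigl( - n (H(x + t/n) - H(x)) \bigr) \, dt
	\ \to \ 1/H'(x) .
\]
The lower bound is Fatou's lemma. If $0 < \lambda < H'(x)$, then $H(x + t) - H(x) \ge \lambda t$ on some interval $[0,\delta]$, so $n \, m_n(x) \le 1/\lambda + n e^{-(n-1)\lambda\delta} m_1(x)$. This proves the claim.

Consequently $H'(x) \le C H'(y)$ for any two such points $x < y$. As $H'$ is finite almost everywhere, it is nowhere infinite. The singular part of a continuous monotone function is concentrated on the set where the derivative is infinite (de la Vall\'ee Poussin's theorem; Saks, 1937, Chapter~IV). Hence $F$ is absolutely continuous. By symmetry, both inequalities in (ii) hold for $f := F'$ on the set $D \subset J(F)$ where $F$ is differentiable. Moreover $f > 0$ on $D$, because $f(y) = 0$ would imply $F(y) = 0$. Setting $f(x) := \limsup_{D \ni z \to x} f(z)$ on $J(F) \setminus D$ gives the required version.
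\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:closure}]
Degenerate distributions belong to $\FFblc^C$ and satisfy \eqref{eq:residual}. This inequality passes to weak limits, first at continuity points and then everywhere by right-continuity. So $\FFblc^C$ is weakly closed. Property (S1) is clear. Conditioning on $X > c$ leaves the hazard unchanged and multiplies the reverse hazard by the non-increasing function $F/(F - F(c))$. Passing to $F^2$ doubles the reverse hazard and multiplies the hazard by the non-decreasing function $2F/(1 + F)$. Together with Theorem~\ref{thm:characterise} this proves (S3) and (S4).

For (S2) let $X, Y \in \FFblc^C$ be non-degenerate. By symmetry it suffices to verify \eqref{eq:residual} for $X + Y$. Let $a, b : \R \to [0,\infty]$ be the extended hazard functions of $X$ and $Y$, so that
\begin{equation}
\label{eq:ab}
	a(x) \le C a(x') \quad\text{and}\quad b(x) \le C b(x')
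	\quad\text{for} \ x \le x' .
\end{equation}
The functions $\min(a,k)$ and $\min(b,k)$ satisfy \eqref{eq:ab}, and they are the hazards of distributions converging weakly to those of $X$ and $Y$. Thus we may assume that $a$ and $b$ are bounded and use only \eqref{eq:ab}. The survival functions $A$ and $B$ are then positive everywhere. It suffices to show that the hazard $h$ of $X + Y$ satisfies $h(s_0) \le C h(s_1)$ for $s_0 < s_1$.

For $i = 0,1$ put
\[
	b_i(x) \ := \ b(s_i - x) , \qquad
	\pi_i(x) \ := \ \frac{A(x) B(s_i - x)}{\Pr(X + Y > s_i)} .
\]
Then $a \pi_i$ and $b_i \pi_i$ are probability densities, and the convolution formula gives
\[
	h(s_i) \ = \ \int a \, b_i \, \pi_i .
\]
Furthermore, $\pi_i(-\infty) = 0$ and $\pi_i' = (b_i - a) \pi_i$ almost everywhere. The functions
\[
	u(x) \ := \ \int_{-\infty}^x a (\pi_1 - \pi_0) , \qquad
	v(x) \ := \ \int_{-\infty}^x (b_1 \pi_1 - b_0 \pi_0)
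\]
vanish at $\pm\infty$ and satisfy
\begin{equation}
\label{eq:uv}
	v - u \ = \ \pi_1 - \pi_0 , \qquad
	(u/A)' \ = \ a v/A \quad\text{almost everywhere} .
\end{equation}
We split $\R$ into three sets and show that $\int a b_0 \pi_0 \le C \int a b_1 \pi_1$ on each of them.

\textsl{The set $\{u \le 0 \le v\}$.} Here $\pi_0 \le \pi_1$ by \eqref{eq:uv}, and $b_0 \le C b_1$ by \eqref{eq:ab}. So the inequality holds pointwise.

\textsl{The set $\{u > 0\}$.} Let $(p,q)$ be one of its components. Since $u(p) = 0$, we have $\int_p^x a\pi_0 \le \int_p^x a\pi_1$ for all $x \in [p,q]$. The function $\beta(x) := \sup_{x' \ge x} b_0(x')$ is non-increasing, and $b_0 \le \beta \le C b_1$. Its upper level sets in $(p,q)$ are initial segments, whence
\[
	\int_p^q a b_0 \pi_0 \ \le \ \int_p^q \beta \, a \pi_0
	\ \le \ \int_p^q \beta \, a \pi_1 \ \le \ C \int_p^q a b_1 \pi_1 .
\]

\textsl{The set $\{u \le 0, \, v < 0\}$.} On a component of $\{v < 0\}$ with right endpoint $q$, the function $u/A$ is non-increasing by \eqref{eq:uv}. So the part of this component where $u \le 0$ is empty or an interval with endpoints $p < q$. Since $v(q) = 0$, we have $\int_x^q b_0\pi_0 \le \int_x^q b_1\pi_1$ for all $x \in [p,q]$. The function $\gamma(x) := \sup_{x' \le x} a(x')$ is non-decreasing, and $a \le \gamma \le Ca$. Hence
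\[
	\int_p^q a b_0 \pi_0 \ \le \ \int_p^q \gamma \, b_0 \pi_0
	\ \le \ \int_p^q \gamma \, b_1 \pi_1 \ \le \ C \int_p^q a b_1 \pi_1 .
\]
Summing over the countably many pieces gives $h(s_0) \le C h(s_1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dichotomy}]
A tame class is not wild, because the mean is weakly continuous on it. Consider the following property:
\begin{itemize}
\item[(P)] There is an $\eps \in (0,1)$ such that every $Z \in \FF$ with $Z \ge 0$ has a finite mean and satisfies $\Pr(Z \ge \eps \Ex Z) \ge \eps$.
\end{itemize}
We show that $\FF$ is wild if (P) fails, and that $\overline{\FF}$ is tame if (P) holds. This proves all assertions, and also that (P) is equivalent to tameness.

\noindent
\textbf{Step 1: If (P) fails, $\FF$ is wild.} \
In this case there are $Z_k \in \FF$ with
\begin{equation}
\label{eq:escape}
	Z_k \ge 0 , \qquad \Ex Z_k = 1 , \qquad Z_k \to_p 0 .
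\end{equation}
Indeed, if some non-negative member has infinite mean, we condition it on $(-\infty,k)$ and divide by the resulting mean. Otherwise we normalise a counterexample for $\eps = 1/k$. Now (S1) and Lemma~\ref{lem:wild}~(i) apply.

\noindent
\textbf{Step 2: (P) passes to $\overline{\FF}$.} \
Let $Z \ge 0$ be the weak limit of $Z_k \in \FF$. Conditioning on $Z_k > -\delta_k$ and adding $\delta_k$, with $\delta_k \downarrow 0$ slowly, we may assume $Z_k \ge 0$. By tightness and (P), the means $\Ex Z_k$ are bounded. Along a subsequence they converge to some $\mu \ge \Ex Z$, and the portmanteau theorem gives $\Pr(Z \ge \eps\mu) \ge \eps$.

From now on we assume that $\FF$ is weakly closed and satisfies (P). By (S1) and (S3), all members have a finite mean. We often use (P) in the form
\begin{equation}
\label{eq:P}
	Z \in \FF, \ \ Z \ge 0, \ \ \Pr(Z > t) < \eps
	\quad\Longrightarrow\quad \Ex Z \le t/\eps .
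\end{equation}

\noindent
\textbf{Step 3: The non-negative members with mean $1$ are uniformly integrable.} \
If not, a sequence $(Z_k)$ of them converges weakly to a limit with mean $\mu < 1$. Take the average of $N$ independent copies of $Z_k$ and subtract $\mu$. If $k = k(N)$ grows fast enough, the law of large numbers shows that these variables $V_N \in \FF$ satisfy $V_N \to_p 0$, while $\Ex V_N = 1 - \mu$. Conditioning on $V_N > -\delta_N$ and adding $\delta_N$, with $\delta_N \downarrow 0$ slowly, does not decrease the mean. The resulting variables contradict \eqref{eq:P}.

Put $\eta := \eps/5$. By Step~3 there is a $K \ge 1$ such that $\Ex (Z - K)^+ \le \eta$ for all non-negative $Z \in \FF$ with mean $1$. Put $c := \eps\eta/K$.

To prove \eqref{eq:MRL} for a given member and a given point $x$, we may replace that member by its residual life at $x$, divided by its mean. So let $X \sim F \in \FF$ with $\Fb(0) = 1$ and $\Ex X = 1$. We have to bound $m(y) := m_F(y)$ for $y > 0$ in terms of $\eps$ and $K$. Write $W(z) := \int_z^\infty \Fb$, so that $W(0) = 1$ and $W(K) \le \eta$.

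For $0 \le a < b$ with $\Fb(a) > 0$, let $Y$ have density proportional to $e^{cz}$ on $[a,b]$. Let $R = R_{a,b}$ have the conditional distribution of $X - Y$, given $X - Y > 0$. By Lemma~\ref{lem:closure}, $R \in \FF$, and
\begin{equation}
\label{eq:R}
	\Pr(R > t) \ = \ \int_a^b e^{cz} \Fb(z + t) \, dz \Big/ \int_a^b e^{cz} \Fb(z) \, dz
	\quad\text{for} \ t \ge 0 .
\end{equation}
In other words, $R$ is a mixture of the residual lives $X_z$, and the mixing distribution $\nu = \nu_{a,b}$ has density proportional to $e^{cz} \Fb(z)$ on $[a,b]$.

\noindent
\textbf{Step 4: Exponential decay.} \
We claim that $\int_0^\infty e^{cz} \Fb(z) \, dz \le 1 + 2\eta$. Otherwise choose $b$ with $\int_0^b e^{cz} \Fb(z) \, dz = 1 + 2\eta$. Since $e^{cK} \le e^\eta < 1 + 2\eta$, we have $b > K$. For $R = R_{0,b}$, formula \eqref{eq:R} yields
\[
	(1 + 2\eta) \Pr(R \le K)
	\ \ge \ \int_0^b \bigl( \Fb(z) - \Fb(z + K) \bigr) \, dz
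	\ \ge \ 1 - W(b) - W(K) \ \ge \ 1 - 2\eta .
\]
Thus $\Pr(R > K) \le 4\eta < \eps$, and $\Ex R \le K/\eps$ by \eqref{eq:P}. On the other hand, integration by parts gives
\[
	c (1 + 2\eta) \Ex R \ = \ c \int_0^b e^{cz} W(z) \, dz
	\ = \ e^{cb} W(b) - 1 + (1 + 2\eta) \ \ge \ 2\eta ,
\]
so $\Ex R > \eta/c = K/\eps$. This contradiction proves the claim. In particular,
\begin{equation}
\label{eq:decay}
	\Fb(y) \, m(y) \ = \ W(y) \ \le \ 2 e^{-cy} \quad\text{for} \ y > 0, \ \Fb(y) > 0 .
\end{equation}

\noindent
\textbf{Step 5: A bound for $M := m(y)$.} \
Define $s > 0$ by $e^{-cs} = \eps^2/4$, and let $b := y + s$. We may assume that $M \ge \max\{8K, 16 s e^{cs}/\eps\}$. By \eqref{eq:decay},
\begin{align*}
	\int_y^b e^{cz} \Fb(z) \, dz \
	&\le \ 2 s e^{cs}/M \ \le \ \eps/8 , \\
	\int_0^y e^{cz} \Fb(z) \, dz \
	&\ge \ \int_0^K \Fb(z) \, dz - K \Fb(y) \ \ge \ 1 - \eta - 2K/M \ \ge \ 1/2 .
\end{align*}
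Hence $\nu_{0,b}([y,b]) \le \eps/4$, whereas $\nu_{y,b}([y,b]) = 1$. By continuity there is an $a \in [0,y)$ such that $\nu := \nu_{a,b}$ gives mass $\eps/4$ to $[y,b]$. Let $R := R_{a,b}$. Since $z + m(z) = \Ex(X \,|\, X > z)$ is non-decreasing, $m \ge M - s$ on $[y,b]$. Therefore
\begin{equation}
\label{eq:ERlower}
	\Ex R \ = \ \int m \, d\nu \ \ge \ \eps (M - s)/4 .
\end{equation}

Next let $E := \{z \in [a,y] : m(z) > s/\eps\}$. For $z \in E$, property (P) applied to $X_z$ gives $\Fb(z + s) \ge \eps \Fb(z)$. So the density of $\nu$ at $z + s \in [a,b]$ is at least $\eps e^{cs}$ times its density at $z$. Consequently $\nu(E) \le e^{-cs}/\eps = \eps/4$. For $z \in [a,y] \setminus E$ and $t := 4s/\eps^2$, Markov's inequality gives $\Pr(X_z > t) \le \eps/4$. Altogether,
\[
	\Pr(R > t) \ \le \ \nu([y,b]) + \nu(E) + \eps/4 \ < \ \eps .
\]
Thus $\Ex R \le t/\eps$ by \eqref{eq:P}, and \eqref{eq:ERlower} shows that $M \le s + 16 s/\eps^4$. This bound depends only on $\eps$ and $K$, as required.
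\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:classification}]
Part~(i) follows from the equivalence of (i) and (iv) in Theorem~\ref{thm:characterise}, because $1 - \bar{G}^n$ is the distribution function of a minimum of $n$ copies.

As to part~(ii), the class $\FF$ is not tame, so there are $Z_k \in \FF$ satisfying \eqref{eq:escape}. By Lemma~\ref{lem:wild} it suffices to find a two-point distribution in $\GG := \overline{\FF}$. We proceed in three steps.

\noindent
\textbf{Step 1: Creating an atom.} \
If $G \in \GG$, $a < b$ and $\bar{G}(a) > 0$, then the density proportional to $\bar{G}$ on $[a,b]$ belongs to $\GG$. To see this, subtract a uniform variable on $[0,L]$, which gives the density $(\bar{G}(s) - \bar{G}(s + L))/L$, condition on $[a,b]$, and let $L \to \infty$. If $G$ has a finite mean, $b = \infty$ is allowed too.

Applying this to $Z_k$ and $[-1,\infty)$, we obtain $V_k \in \GG$ with $V_k \ge -1$, $\Pr(V_k \le 0) = 1/2$ and $\Pr(0 < V_k \le M) \to 0$ for each $M > 0$. If $c_k \downarrow 0$ slowly enough, $Y_k := c_k V_k \in \GG$ satisfies
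\begin{equation}
\label{eq:Yk}
	\Pr(Y_k > x) \ \to \ \begin{cases}
		1 & \text{if} \ x < 0 , \\
		1/2 & \text{if} \ x > 0 .
	\end{cases}
\end{equation}
For $n \in \{1,2,4,\ldots\}$ apply the same operation to the minimum of $n$ copies of $Y_k$ and the interval $[-2^{-n},1]$. As $k \to \infty$ we get the density proportional to $1$ on $[-2^{-n},0]$ and to $2^{-n}$ on $(0,1]$. Now let $n \to \infty$ and apply $x \mapsto 1 - x$. This shows that $\GG$ contains the distribution on $[0,1]$ with survival function
\[
	T_0(x) \ = \ 1 - x/2 \quad\text{for} \ 0 \le x < 1 ,
\]
which has an atom at $1$.

\noindent
\textbf{Step 2: Moving most of the mass to $0$.} \
Let $X \in \GG$ take values in $[0,1]$, with survival function $T$. By \eqref{eq:Yk}, the survival function of $X + Y_k$ converges to $(1 + T)/2$ at continuity points. Take the minimum of two copies, condition on $(-\infty,2)$, and let $k \to \infty$. The limit belongs to $\GG$ and has survival function $\psi \circ T$, where
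\[
	\psi(t) \ := \ \frac{(1 + t)^2 - 1}{3} \ = \ \frac{2}{3} \, t \, (1 + t/2) .
\]
Thus $\GG$ contains $X_n$ with survival function $\psi_n \circ T_0$, where $\psi_n$ is the $n$-th iterate of $\psi$. For $0 \le t < 1$ we have $\psi_n(t) \le ((2 + t)/3)^n$. Hence, as in Koenigs' linearisation of an attracting fixed point,
\[
	(3/2)^n \psi_n(t) \ = \ t \prod_{j=0}^{n-1} (1 + \psi_j(t)/2) \ \to \ \Psi(t)
\]
locally uniformly on $[0,1)$, with $\Psi$ continuous, $\Psi(0) = 0$ and $\Psi(t) \ge t$. So
\[
	(3/2)^n \Pr(X_n > x) \ \to \ N(x) := \Psi(T_0(x)) \quad\text{for} \ x > 0 .
\]
The function $N$ is continuous on $(0,1)$, vanishes on $[1,\infty)$, and has a jump of size $\Psi(1/2) > 0$ at $1$.

\noindent
\textbf{Step 3: Isolating two atoms.} \
Fix $\delta \in (0,1)$, and let $X_n'$ be an independent copy of $X_n$, multiplied by $1 + \delta$. We use a standard estimate for tails of sums (Feller, 1971, Section~VIII.8). For $0 < r < x$,
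\begin{align*}
	\Pr(X_n + X_n' > x) \
	&\ge \ \Pr(X_n > x) + \Pr(X_n' > x) - \Pr(X_n > x) \Pr(X_n' > x) , \\
	\Pr(X_n + X_n' > x) \
	&\le \ \Pr(X_n > x - r) + \Pr(X_n' > x - r) + \Pr(X_n > r) \Pr(X_n' > r) .
\end{align*}
The products are of order $(2/3)^{2n}$. Thus, for $x > 0$ different from $1$ and $1 + \delta$,
\[
	(3/2)^n \Pr(X_n + X_n' > x) \ \to \ N(x) + N(x/(1 + \delta)) .
\]
Conditioning on $(1 - \delta, 1 + 2\delta]$ and letting $n \to \infty$ yields a member of $\GG$ with atoms of equal size at $1$ and $1 + \delta$. Its remaining mass tends to $0$ as $\delta \downarrow 0$. After the map $x \mapsto (x - 1)/\delta$, the limit is $(\delta_0 + \delta_1)/2$. This proves part~(ii).

In part~(iii), only necessity remains to be shown. Suppose that $\FF$ is tame and $F \in \FF \setminus \FFblc$. By part~(i), $F$ is continuous. After a reflection we may assume that $F$ is positive but not log-concave on some compact interval. By (S1), (S4) and (S5), the class $\FF$ contains the density proportional to $F(x)^n \exp(\lambda x - x^2/(2\sigma^2))$, for all $n \in \{1,2,4,\ldots\}$, $\lambda \in \R$ and $\sigma > 0$. Conditioning on a subinterval and letting $\sigma \to \infty$, we see that the densities in Lemma~\ref{lem:twopoint}, with $w = F$ and these $n$, belong to $\overline{\FF}$. By Lemma~\ref{lem:wild}, $\FF$ is wild, a contradiction.
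\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:multivariate}]
If all members of $\FF$ are log-concave, their coordinates belong to the tame class $\FFblc$. So the mean is weakly continuous on $\FF$, and $\FF$ is not wild.

Suppose that $P \in \FF$ is not log-concave, and let $\GG := \overline{\FF}$. Let $\GG_1$ be the family of distributions of real random variables $X$ such that $(X,0,\ldots,0) \in \GG$. By Lemma~\ref{lem:closure}, $\GG_1$ is a weakly closed shape class on $\R$.

Since log-concavity is preserved under weak limits, $P * \NN(0,\sigma^2 I) \in \GG$ is not log-concave for some $\sigma > 0$. Its density $p$ is positive and continuous, and by Pr\'ekopa's (1973) theorem it is not a log-concave function. After an affine change of coordinates, $w(x) := p(x,0,\ldots,0)$ is not log-concave on $[0,1]$. Conditioning on $[0,1] \times [-\delta,\delta]^{d-1}$ and letting $\delta \downarrow 0$ shows that the density proportional to $w$ on $[0,1]$ belongs to $\GG_1$.

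Now let $X_1, X_2 \in \GG_1$ be independent, with positive continuous densities $w_1, w_2$ on $[0,1]$. Because $d \ge 2$, the vector $(X_1,X_2,0,\ldots,0)$ is a sum of two members of $\GG$. Condition it on $|x_1 - x_2| < \delta$, project onto the first axis, and let $\delta \downarrow 0$. This shows that the density proportional to $w_1 w_2$ belongs to $\GG_1$. By induction, $\GG_1$ contains the densities proportional to $w(x)^n e^{\lambda x}$ on any subinterval of $[0,1]$. Lemmas~\ref{lem:twopoint} and \ref{lem:wild} complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:inference}]
By Theorem~\ref{thm:dichotomy}, $\overline{\FF}$ is tame and satisfies (P). We first show that its non-degenerate members have no atoms. Otherwise (S1) and Lemma~\ref{lem:closure} yield a $Z \in \overline{\FF}$ with $Z \ge 0$ and $0 < \Pr(Z = 0) < 1$. Let $b := \inf\{t : \Pr(0 < Z \le t) > 0\}$. If $b > 0$ is an atom, conditioning on $[0,b]$ gives a two-point distribution, which contradicts Lemma~\ref{lem:wild}. If not, conditioning on $[0, b + \delta]$ with small $\delta > 0$ gives a non-negative member which is non-zero with positive probability less than $\eps$. This contradicts (P).

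By Lemma~\ref{lem:tails} all moments are finite, so we may assume $\mu = 0$ and $\sigma = 1$ in part~(i). Cantelli's inequality gives $\Fb(-1) \ge 1/2$, and the Cauchy--Schwarz inequality gives
\[
	\Ex(X \,|\, X > -1) \ \le \ \bigl( F(-1)/\Fb(-1) \bigr)^{1/2} \ \le \ 1 .
\]
Thus $m_F(-1) \le 2$, and \eqref{eq:tail1} yields $\Fb(t) \le \int_{t-1}^\infty \Fb \le 2 e^{-t/(2C)}$ for $t \ge 0$. The same bound holds for $-X$.

As to part~(ii), degenerate distributions are always covered, and by affine invariance it suffices to consider members with mean $0$ and variance $1$. By part~(i), applied to $\overline{\FF}$, the standardised members of $\overline{\FF}$ form a weakly compact set of continuous distributions with bounded fourth moments. For fixed $n \ge 2$, the statistic $\sqrt{n} \bar{X}_n/S_n$ is almost surely a continuous function of the sample under each of them. So its distributions form a compact set, and $c_{n,\alpha} < \infty$. Along any sequence of standardised members, Lyapunov's theorem and Chebyshev's inequality show that $\sqrt{n} \bar{X}_n/S_n$ converges in distribution to $\NN(0,1)$. This gives the limit of $c_{n,\alpha}$.

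In part~(iii), the coverage follows from continuity of $F$. Choose $x < y$ with $\Fb(x) > 1/2$ and $\Fb(y) < 1/(4C)$, and analogous points for the left tail. With probability tending to one, these inequalities hold simultaneously for all $G \in \FF$ with $\Delta_n(G) \le \kappa_{n,\alpha}$, because such $G$ are uniformly within $O_p(n^{-1/2})$ of $F$. By \eqref{eq:tail2} there are constants $K_o, b_o > 0$, depending only on $F$ and $C$, such that all these $G$, and $F$ itself, satisfy $(G \bar{G})^{1/4}(z) \le K_o e^{-b_o|z|}$ on $\R$. Hence
\[
	|G(z) - F(z)| \ \le \ n^{-1/2} \bigl( \kappa_{n,\alpha} + \Delta_n(F) \bigr) K_o e^{-b_o|z|} .
\]
This bound carries over to $L_n^o$, $U_n^o$ and every distribution function $G$ between them. The assertion follows from $\int \phi \, d(G - F) = \int \phi'(z) (F - G)(z) \, dz$.
\end{proof}

\begin{thebibliography}{77}
\bibitem{BB}
	\textsc{Bagnoli, M.} and \textsc{Bergstrom, T.} (2005).
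	Log-concave probability and its applications.
	\textsl{Econ.\ Theory \textbf{26}}, 445--469.
\bibitem{BS}
	\textsc{Bahadur, R.R.} and \textsc{Savage, L.J.} (1956).
	The nonexistence of certain statistical procedures in nonparametric problems.
	\textsl{Ann.\ Math.\ Statist.\ \textbf{27}}, 1115--1122.
\bibitem{BMP}
	\textsc{Barlow, R.E.}, \textsc{Marshall, A.W.} and \textsc{Proschan, F.} (1963).
	Properties of probability distributions with monotone hazard rate.
	\textsl{Ann.\ Math.\ Statist.\ \textbf{34}}, 375--389.
\bibitem{Bobkov}
	\textsc{Bobkov, S.} (1996).
	Extremal properties of half-spaces for log-concave distributions.
	\textsl{Ann.\ Probab.\ \textbf{24}}, 35--48.
\bibitem{Borell}
	\textsc{Borell, C.} (1975).
	Convex set functions in $d$-space.
	\textsl{Period.\ Math.\ Hungar.\ \textbf{6}}, 111--136.
\bibitem{Donoho}
	\textsc{Donoho, D.L.} (1988).
	One-sided inference about functionals of a density.
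	\textsl{Ann.\ Statist.\ \textbf{16}}, 1390--1420.
\bibitem{DKW}
	\textsc{D\"umbgen, L.}, \textsc{Kolesnyk, P.} and \textsc{Wilke, R.A.} (2017).
	Bi-log-concave distribution functions.
	\textsl{J.\ Statist.\ Plann.\ Inference \textbf{184}}, 1--17.
\bibitem{Feller}
	\textsc{Feller, W.} (1971).
	\textsl{An introduction to probability theory and its applications, Vol.\ II}, 2nd ed.
	Wiley, New York.
\bibitem{HMN}
	\textsc{Hammouda, I.}, \textsc{Minsker, S.} and \textsc{Ndaoud, M.} (2026).
	Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference.
	Preprint, arXiv:2610.15799.
\bibitem{LMW}
	\textsc{Laha, N.}, \textsc{Miao, Z.} and \textsc{Wellner, J.A.} (2021).
	Bi-$s^*$-concave distributions.
	\textsl{J.\ Statist.\ Plann.\ Inference \textbf{215}}, 127--157.
\bibitem{Prekopa}
	\textsc{Pr\'ekopa, A.} (1973).
	On logarithmic concave measures and functions.
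	\textsl{Acta Sci.\ Math.\ (Szeged) \textbf{34}}, 335--343.
\bibitem{Romano}
	\textsc{Romano, J.P.} (2004).
	On non-parametric testing, the uniform behaviour of the $t$-test, and related problems.
	\textsl{Scand.\ J.\ Statist.\ \textbf{31}}, 567--584.
\bibitem{Saks}
	\textsc{Saks, S.} (1937).
	\textsl{Theory of the integral}, 2nd ed.
	Monografie Matematyczne 7, Warsaw.
\bibitem{Samworth}
	\textsc{Samworth, R.J.} (2018).
	Recent progress in log-concave density estimation.
	\textsl{Statist.\ Sci.\ \textbf{33}}, 493--509.
\bibitem{Saumard}
	\textsc{Saumard, A.} (2019).
	Bi-log-concavity: some properties and some remarks towards a multi-dimensional extension.
	arXiv:1903.07347.
\bibitem{SW}
	\textsc{Saumard, A.} and \textsc{Wellner, J.A.} (2014).
	Log-concavity and strong log-concavity: a review.
	\textsl{Statist.\ Surv.\ \textbf{8}}, 45--114.
\bibitem{SHD}
	\textsc{Schuhmacher, D.}, \textsc{H\"usler, A.} and \textsc{D\"umbgen, L.} (2011).
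	Multivariate log-concave distributions as a nearly parametric model.
	\textsl{Statist.\ Risk Model.\ \textbf{28}}, 277--295.
\bibitem{ShW}
	\textsc{Shorack, G.R.} and \textsc{Wellner, J.A.} (1986).
	\textsl{Empirical processes with applications to statistics.}
	Wiley, New York.
\end{thebibliography}

\end{document}
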